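# The Cost of Patching in Convolutional Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Póczos and Ma compared convolutional sparse dictionary learning (CSDL) with ordinary sparse dictionary learning (IID SDL) on disjoint patches. They suggested that passing to patches can inflate the $\mathcal L_1$ norm of the code, and hence the risk bound, by the filter length $n$. We study how large this cost really is. For $K$ worst-case filters, with $K$ at most polynomial in $n$, inflation $o(\log n)$ requires $(2-o(1))Kn$ patch atoms. Nevertheless, for every $\delta>0$ there is a $\gamma>0$ such that, for large $n$, any $K$ filters can be replaced exactly by $n+Kn^{1-\gamma}$ patch atoms at inflation $n^\delta$. We show that $\gamma\le2\delta$ is necessary when $\delta<1/2$, and that unstructured dictionaries admit no such compression. Under white Gaussian noise, the largest ratio between the worst-case risks of optimally tuned IID SDL and CSDL is $\sqrt n$, up to logarithms. With many filters, IID SDL remains consistent at parameters where both standard conversions to patches give no guarantee.

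## 1 Introduction

A long signal built from a few short patterns can be denoised in two ways. CSDL fits the patterns, or *filters*, together with their positions. IID SDL cuts the signal into patches and fits a dictionary of *atoms* to the patches, ignoring the order of the coordinates.

The usual argument for CSDL is that a patch dictionary must either store every shift of every filter or give up sparsity. Singh, Póczos and Ma [1, Section 5.3] gave this argument a statistical form. They proved a risk bound for each method and attributed the difference to a growth of the code norm by a factor of up to $n$. They did not prove a lower bound for IID SDL.

There are two standard ways to convert $K$ filters of length $n$ into a patch dictionary. The coordinate basis has $n$ atoms and inflates the code by at most $\sqrt n$. The list of all truncated shifts has $K(2n-1)$ atoms and inflates it by at most $\sqrt2$.

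The **main goal** of this paper is to find out what lies between these two conversions, and what patching costs in reconstruction risk. For $C\log n\le K\le n^{O(1)}$ and large $n$, our results on the first question are as follows.

| Number of patch atoms | Inflation is at least | Inflation is at most |
|---|---|---|
| $n$ | $c\sqrt n/\log^2(Kn)$ | $\sqrt n$ |
| $n+Kn^{1-\gamma}$, fixed $0<\gamma\le\frac12$ | $c\,n^{\gamma/2}$ | $n^{C\gamma^{1/3}\log(1/\gamma)}$ |
| $(2-\eta)Kn$, fixed $0<\eta<2$ | $c\,\eta\log n$ | $\exp\big((\log n)^{2/3+o(1)}\big)$ |
| $K(2n-1)$ | $1$ | $\sqrt2$ |

The second row is the main result. For every choice of filters, the $\Theta(Kn)$ shifts can be generated from polynomially fewer atoms per filter, at an arbitrarily small power of $n$ in inflation. This holds even for random filters, whose shifts are nearly orthogonal.

On the second question, we show that the worst-case statistical cost of patching is $\sqrt n$, up to logarithms. All our results concern disjoint patches of length $n$ and exact least squares solutions, as in [1].

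**Paper Organization:** Sections 2 and 3 set up notation and the two models. Section 4 reviews earlier work. Section 5 states the results, which are discussed in Section 6 and proved in the Appendix.

## 2 Notation

**Signals:** Throughout, $n\ge3$ and $N=Pn$ for an integer $P\ge2$. A filter bank $D$ has columns $d_1,\dots,d_K\in\mathbb R^n$ of Euclidean norm at most $1$. For a signed code $R\in\mathbb R^{(N-n+1)\times K}$, put $R\otimes D=\sum_kR_k*d_k\in\mathbb R^N$. We identify a signal with the $n\times P$ matrix whose columns are its consecutive patches. Coordinates are numbered from $0$.

**Matrices:** We write $\|A\|_{1,1}$ for the sum of the moduli of the entries, $\|A\|_{\rm row}$ for the largest $\mathcal L_1$ norm of a row, and $\|A\|_F$, $\|A\|_{\rm op}$ for the Frobenius and operator norms. The Kronecker product is $\boxtimes$.

**Patch dictionaries:** A patch dictionary is a real matrix $U$ with $n$ rows whose columns, the atoms, have Euclidean norm at most $1$. The cost of $x\in\mathbb R^n$ is $\|x\|_U=\inf\{\|z\|_1:Uz=x\}$.

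**Constants:** The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Background: Convolutional and Patch Models

### 3.1 The Two Estimators

The convolutional and patch classes are
$$\mathcal C(K,\lambda)=\{R\otimes D:\|R\|_{1,1}\le\lambda\},$$
$$\mathcal P(K',\lambda')=\{UR':U\text{ has }K'\text{ atoms},\ \|R'\|_{1,1}\le\lambda'\}.$$
We observe $Y=X+\varepsilon$, where $X\in\mathcal C(K,\lambda)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_N)$. The CSDL estimate $\hat X$ is a point of $\mathcal C(K,\lambda)$ nearest to $Y$. The IID SDL estimate $\hat X'$ is a nearest point of $\mathcal P(K',\lambda')$. We compare
$$\mathcal R_{\rm conv}=\sup_{X\in\mathcal C(K,\lambda)}\frac{\mathbb E\|\hat X-X\|_2^2}{N},\qquad 
\mathcal R_{\rm patch}=\inf_{K',\lambda'}\ \sup_{X\in\mathcal C(K,\lambda)}\frac{\mathbb E\|\hat X'-X\|_2^2}{N}.$$

### 3.2 Converting Filters to Patch Atoms

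Extend each filter by zero, and define its *pieces*
$$\phi_{k,t}=\big(d_k(i-t)\big)_{0\le i<n},\qquad |t|\le n.$$
Note that $\phi_{k,\pm n}=0$. A copy of $d_k$ at position $pn+t$, with $0\le t<n$, contributes $\phi_{k,t}$ to patch $p$ and $\phi_{k,t-n}$ to patch $p+1$.

**Definition 1 (Inflation).** Let
$$B(U,D)=\max_{k,\ 0\le t<n}\big(\|\phi_{k,t}\|_U+\|\phi_{k,t-n}\|_U\big),\qquad B^*(K')=\sup_D\inf_UB(U,D),$$
where $D$ ranges over banks of $K$ filters and $U$ over dictionaries with at most $K'$ atoms.

By linearity, $B(U,D)$ is the least $B$ such that every $R\otimes D$ equals some $UR'$ with $\|R'\|_{1,1}\le B\|R\|_{1,1}$.

We have $B^*(K')=\infty$ for $K'<n$. The coordinate basis gives $B^*(n)\le\sqrt n$. The normalized nonzero pieces give $B^*(K(2n-1))\le\sqrt2$, because $\|\phi_{k,t}\|_2^2+\|\phi_{k,t-n}\|_2^2\le1$.

## 4 Related Work

The collection of all pieces is the *stripe dictionary* of Papyan, Sulam and Elad [2]. Batenkov, Romano and Elad [3] also use it to embed the convolutional model in a patch model. We know of no earlier bounds on the tradeoff in Definition 1 beyond the two standard conversions.

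The closest results to our construction concern matrix rigidity. Alman and Williams [4] showed that the Walsh–Hadamard matrix is the sum of a sparse matrix and a matrix of low rank. Dvir and Liu [5] treated Fourier and circulant matrices. Sinai [6] and Malykhin [7] studied the analogous approximation problem in $L_p$ norms, and Malykhin obtained a power saving in rank for Fourier matrices.

A rank bound alone does not produce a patch dictionary. The rows of the low-rank part must also be combinations of few unit vectors with small coefficients, and Proposition 6 shows that low dimension does not ensure this. Our construction supplies this additional property, for filters with no bound on their spectra beyond the energy constraint. The requirement is a normed version of small *outer dimension* in the theory of linear data structures [8]. We claim no new bound on rigidity itself.

We borrow several ideas:

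1. Factoring Kronecker products into triangular matrices and setting aside indices of atypical weight comes from Alman [9] and Kivva [10], following [4].
2. Passing from Fourier to circulant matrices by diagonalization comes from [5].
3. Treating a univariate polynomial as a multivariate one of small degree is inverse Kronecker substitution, as in [11].
4. Theorem 4 is in the spirit of spectral lower bounds for rigidity [12], and it uses the restricted isometry theorem of [13].
5. Proposition 6 is a counting argument in the style of Gluskin [14]. Both it and Lemma 12 use Maurey's sampling method [15].

## 5 Theoretical Results

### 5.1 Upper Bounds

**Theorem 2 (Compression of Shifts).** *There is an absolute constant $C_0$ such that the following holds. Let $\frac{\log\log n}{\log n}\le\gamma\le\frac12$ and $\delta(\gamma)=C_0\gamma^{1/3}\log(1/\gamma)$. Every bank $D$ of $K$ filters has a patch dictionary $U$ with at most $n+Kn^{1-\gamma}$ atoms and*
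$$B(U,D)\le n^{\delta(\gamma)}.$$

The representation is exact, and nothing is assumed about the filters beyond their norms. Each of the three conversions now yields a risk bound.

**Theorem 3 (Upper Bounds on Risk).** *Let $\ell=\log(NK)$, and let $\gamma$ be as in Theorem 2. Then*
$$N\mathcal R_{\rm conv}\le C\big(\sigma^2Kn+\lambda\sigma\sqrt\ell\big),$$
$$N\mathcal R_{\rm patch}\le C\min\Big\{\lambda\sigma\sqrt{n\ell},\ \ \sigma^2Kn^2+\lambda\sigma\sqrt\ell,\ \ \sigma^2(n^2+Kn^{2-\gamma})+\lambda\sigma n^{\delta(\gamma)}\sqrt\ell\Big\}.$$

The first inequality is routine and serves as our benchmark. Its term $\sigma^2Kn$ is absent from [1, Theorem 5], whose proof treats the fitted filters as independent of the noise. Some such term is needed, since the class contains an $n$-dimensional ball of radius $\lambda$.

### 5.2 Lower Bounds

Our first lower bound limits the value of each atom beyond the first $n$.

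**Theorem 4 (Lower Bound for Small Dictionaries).** *Let $K\ge C\log n$. There is a bank $D$ of $K$ filters with the following properties.*

*(a) Every $U$ with at most $n+r$ atoms, $r\ge0$, satisfies*
$$B(U,D)\ge c\left(\sqrt{\frac r{Kn}}+\frac{\log^2(Kn)}{\sqrt n}\right)^{-1}.$$

*(b) Suppose $U$ has $K'$ atoms and every piece equals $Uz$ for some $z$ with $\|z\|_1\le B$ and $\|z\|_2\le b$. Then $K'\ge cKn/b^2$ or $B\ge c\sqrt n/\log^2(Kn)$.*

If $K$ is also at most polynomial in $n$, and $\delta<1/2$ is fixed, part (a) shows that inflation $n^\delta$ needs $r\ge cKn^{1-2\delta}$ for large $n$. Part (b) shows that the usual argument for CSDL is correct for codes of bounded Euclidean norm.

At the other end of the range, the stripe dictionary has asymptotically optimal size, including the leading constant.

**Theorem 5 (Lower Bound for Small Inflation).** *Let $1\le K\le e^{\sqrt n}$. There is a bank $D$ of $K$ filters such that every $U$ with $K'$ atoms satisfies*
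$$K'\ge\left(2-\frac{C\,B(U,D)}{\log n}\right)Kn.$$

The next result shows that Theorem 2 depends on the shift structure.

**Proposition 6 (Unstructured Dictionaries).** *For every $M\ge4$ there are $M$ unit vectors in $\mathbb R^n$ such that, over any patch dictionary with at most $M/4$ atoms, one of them costs at least $c\sqrt{n/\log M}$.*

We now turn to risk. Call an estimator *equivariant* if, for each orthogonal $n\times n$ matrix $O$, it satisfies $\tilde X(OY)=O\tilde X(Y)$ for almost every $Y$.

**Theorem 7 (Lower Bound on Risk).** *Let $\lambda\ge\sigma\sqrt n$. There is an $X\in\mathcal C(1,\lambda)$ at which every equivariant estimator satisfies*
$$\mathbb E\|\tilde X-X\|_2^2\ge c\min\{\lambda\sigma\sqrt n,\ \sigma^2n^2,\ \sigma^2N\}.$$
*IID SDL is equivariant for every choice of $K'$ and $\lambda'$.*

### 5.3 Comparison of CSDL and IID SDL

**Corollary 8 (The Cost of Patching).** *For all parameters,*
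$$\mathcal R_{\rm patch}\le C\sqrt{n\ell}\ \mathcal R_{\rm conv}.$$
*If $N\ge n^2$ and $Kn\le\lambda/\sigma\le n^{3/2}$, then*
$$\mathcal R_{\rm patch}\ge c\sqrt{n/\ell}\ \mathcal R_{\rm conv}.$$

One might expect the term $\sigma^2n^2$ in Theorem 7 to become $\sigma^2Kn^2$ for $K$ filters, since IID SDL appears to need $Kn$ atoms with $n$ parameters each. This is false by a power of $n$.

**Corollary 9 (Many Filters).** *Let $n$ be large, $K=n$, $N=n^3$ and $\lambda=\sigma n^{5/2}$.*

*(a) The classes $\mathcal P(n,\sqrt n\lambda)$ and $\mathcal P(K(2n-1),\sqrt2\lambda)$ given by the standard conversions both have minimax average risk at least $c\sigma^2$.*

*(b) Nevertheless, $\mathcal R_{\rm patch}\le C\sigma^2n^{-c}$.*

*(c) Every class $\mathcal P(K',\lambda')$ with $\lambda'\ge B^*(K')\lambda$ has minimax average risk at least $c\sigma^2n^{-1/3}$, whereas $\mathcal R_{\rm conv}\le C\sigma^2\sqrt{(\log n)/n}$.*

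For example, this convolutional class contains every signal with entries $\pm\sigma/2$ and period $n^2-1$. The patches of such a signal run through all cyclic windows of one period, and for random signs distinct windows are nearly orthogonal. By (b), IID SDL still removes all but a vanishing fraction of the noise.

## 6 Discussion

Theorems 2 and 4(b) together show how shifts can be compressed. The codes must have large Euclidean norm, so each piece arises through cancellation among its atoms. Such representations exist for shifts because the Fourier transform has a short, well-conditioned factorization. By Proposition 6, they need not exist for unrelated vectors.

The noise model also matters. The comparison in [1] is stated for arbitrarily dependent, componentwise sub-Gaussian noise. There, the stripe dictionary brings the IID SDL bound of [1] within a factor $\sqrt2$ of its CSDL bound. The separation in Corollary 8 occurs under independent noise.

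### 6.1 Future Work

We have not determined the exact exponent of $B^*(n+Kn^{1-\gamma})$. Our bounds place it between $\gamma/2$ and $C_0\gamma^{1/3}\log(1/\gamma)$, and the constants are far too large for practical use.

Corollary 9(c) limits guarantees obtained by conversion. A lower bound on $\mathcal R_{\rm patch}$ itself that separates it from $\mathcal R_{\rm conv}$ when $K\ge n$ remains open. So does the case of overlapping patches, where the symmetry used in Theorem 7 is lost.

## References

[1] S. Singh, B. Póczos, J. Ma. Minimax reconstruction risk of convolutional sparse dictionary learning. AISTATS, 2018. arXiv:1708.08587.

[2] V. Papyan, J. Sulam, M. Elad. Working locally thinking globally: theoretical guarantees for convolutional sparse coding. *IEEE Trans. Signal Process.*, 2017.

[3] D. Batenkov, Y. Romano, M. Elad. On the global-local dichotomy in sparsity modeling. arXiv:1702.03446.

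[4] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.

[5] Z. Dvir, A. Liu. Fourier and circulant matrices are not rigid. arXiv:1902.07334.

[6] A. Sinai. Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$. arXiv:2608.12170.

[7] Y. Malykhin. Low-dimensional approximation of uniformly bounded orthonormal systems. arXiv:2609.37790.

[8] Z. Dvir, A. Golovnev, O. Weinstein. Static data structure lower bounds imply rigidity. STOC, 2019.

[9] J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. STOC, 2021.

[10] B. Kivva. Improved upper bounds for the rigidity of Kronecker products. MFCS, 2021.

[11] K. Kedlaya, C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Comput.*, 2011.

[12] S. Lokam. Spectral methods for matrix rigidity with applications to size-depth trade-offs and communication complexity. *J. Comput. Syst. Sci.*, 2001.

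[13] F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.

[14] E. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.*, 1981.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.

[16] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

## Appendix A. Lemmas

### A.1 Statistical Lemmas

**Lemma 10 (Maurey).** *Let $x=\sum_a\theta_av_a$ with $\|v_a\|_2\le1$ and $\|\theta\|_1\le\lambda$. There is a random element of $\{0\}\cup\{\pm\lambda v_a\}$ with mean $x$. The average $\tilde x$ of $m$ independent copies satisfies $\mathbb E\|\tilde x-x\|_2^2\le\lambda^2/m$.*

*Proof.* Choose $\lambda\operatorname{sign}(\theta_a)v_a$ with probability $|\theta_a|/\lambda$, and $0$ otherwise. Each copy has second moment at most $\lambda^2$. ∎

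**Lemma 11.** *If $\xi$ has independent standard Gaussian or uniform sign entries, and $\Pi$ is an orthogonal projection of rank $r$, then $\mathbb Ee^{\|\Pi\xi\|_2^2/4}\le2^{r/2}$.*

*Proof.* For an independent standard Gaussian $g$, the left side equals $\mathbb Ee^{\langle\Pi g,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|_2^2/4}=2^{r/2}$. ∎

**Lemma 12 (Least Squares).** *Let $\mathcal X$ be $\mathcal C(K,\lambda)$ or $\mathcal P(K,\lambda)$. If $X\in\mathcal X$ and $\hat X$ is a point of $\mathcal X$ nearest to $Y$, then*
$$\mathbb E\|\hat X-X\|_2^2\le C\big(\sigma^2Kn+\lambda\sigma\sqrt{\log(NK)}\big).$$

*Proof.* Put $\Psi(x)=4\langle\varepsilon,x-X\rangle-\|x-X\|_2^2$. The inequality $\|Y-\hat X\|_2\le\|Y-X\|_2$ gives $\|\hat X-X\|_2^2\le\Psi(\hat X)$.

Every element of $\mathcal X$ has the form $\sum_a\theta_av_a(V)$ with $\|\theta\|_1\le\lambda$. Here $V\in\mathbb R^{n\times K}$ is the dictionary, the $v_a$ are at most $NK$ fixed linear maps, and $\|v_a(V)\|_2\le1$. Apply Lemma 10 to $\hat X$, conditionally on $\varepsilon$. Since $\Psi$ is quadratic, the conditional mean of $\Psi(\tilde x)$ is at least $\Psi(\hat X)-\lambda^2/m$.

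Once the sampled indices and signs are fixed, $\tilde x$ is linear in $V$. Hence $\tilde x-X$ lies in one of at most $(2NK+1)^m$ deterministic subspaces of dimension at most $Kn+1$. If $\Pi$ projects onto that subspace, then $\Psi(\tilde x)\le4\|\Pi\varepsilon\|_2^2$. With $L=\log(2NK+1)$, Lemma 11 and Jensen's inequality give
$$\mathbb E\|\hat X-X\|_2^2\le\lambda^2/m+16\sigma^2(mL+Kn+1).$$
If $\lambda\ge\sigma\sqrt L$, take $m=\lceil\lambda/(\sigma\sqrt L)\rceil$. Otherwise use $\|\hat X-X\|_2^2\le4\lambda^2$. ∎

**Lemma 13 (Estimating a Sign).** *If $x$ is uniform on $\{\pm a\}$ and $y\sim\mathcal N(x,\sigma^2)$, the Bayes risk for $x$ is at least $a^2-2a^4/\sigma^2$. Consequently, a class containing a cube $\{\pm a\}^m$ on $m$ coordinates, with $a\le\sigma/2$, has minimax total risk at least $ma^2/2$.*

*Proof.* The Bayes risk is $a^2(1-\mathbb E\tanh^2(ay/\sigma^2))$. With $u=a^2/\sigma^2$, the expectation is at most $\min\{1,u+u^2\}\le2u$. For the cube, use independent signs. ∎

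### A.2 Lemmas for the Lower Bounds on Inflation

**Lemma 14 (Balancing a Code).** *Let $U$ be a patch dictionary and $\Phi=UZ$. Suppose $Z$ has $M$ columns of $\mathcal L_1$ norm at most $\beta$, and nonzero rows $z_j$. Put $W=\operatorname{diag}(\|z_j\|_1)$ and $\tilde Z=W^{-1/2}Z$. Then*
$$\|UW^{1/2}\|_F^2\le\operatorname{tr}W\le M\beta,\qquad\|\tilde Z\|_{\rm op}^2\le\|\tilde Z^T\tilde Z\|_{\rm row}\le\beta.$$

*Proof.* The first claim is immediate. Row $t$ of $\tilde Z^T\tilde Z$ has $\mathcal L_1$ norm at most
$$\sum_j|Z_{jt}|\sum_{t'}\frac{|Z_{jt'}|}{\|z_j\|_1}\le\beta.$$
The operator norm of a symmetric matrix is at most its row norm. ∎

When applying this lemma, we first delete unused atoms so that no row of $Z$ vanishes.

**Lemma 15 (Random Windows).** *Let $K\ge C\log n$, $M=Kn$ and $s=\lfloor cn/\log^4M\rfloor$, and suppose $s\ge2$. There are signs $(\xi_t)_{t\in\mathbb Z_M}$ such that the $n\times M$ matrix $\Phi_{it}=\xi_{i+t}/\sqrt n$ satisfies*
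$$\Phi\Phi^T\succeq\tfrac K2I,\qquad\|\Phi x\|_2\le\sqrt2\big(\|x\|_2+\|x\|_1/\sqrt s\big)\quad\text{for all }x.\tag{1}$$

*Proof.* Choose independent uniform signs. Up to the order of its columns, $\Phi$ is a partial random circulant matrix. Theorem 1.1 of [13] states that if $n\ge C\tau^{-2}s\log^2s\log^2M$, then, with probability at least $1-M^{-\log M\log^2s}$,
$$\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\tau\|x\|_2^2\quad\text{for all }s\text{-sparse }x.$$
Take $\tau=1/2$. Split a general $x$ into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|x\|_2+\|x\|_1/\sqrt s$. This gives the second claim.

The matrix $\Phi\Phi^T-KI$ is symmetric Toeplitz, with zero diagonal and entries $a_h=n^{-1}\sum_t\xi_t\xi_{t+h}$. It is a principal submatrix of a circulant of order $2n-1$, whose eigenvalues have the form
$$\sum_{0<|h|<n}a_h\cos(\omega h)=\xi^TQ_\omega\xi.$$
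Each $Q_\omega$ is symmetric with zero diagonal, and has at most $2n$ nonzero entries per row, each of modulus at most $1/n$. Thus $\|Q_\omega\|_{\rm op}\le2$ and $\|Q_\omega\|_F^2\le2K$. The Hanson–Wright inequality [16] states that
$$\mathbb P(|\xi^TQ\xi-\operatorname{tr}Q|>u)\le2\exp\big(-c\min\{u^2/\|Q\|_F^2,\ u/\|Q\|_{\rm op}\}\big).$$
With $u=K/2$, the first claim fails with probability at most $4ne^{-cK}$. Both claims therefore hold together with positive probability. ∎

### A.3 Lemmas for the Construction

**Definition 16 (Splitting).** An $(r,s,\rho)$-*splitting* of a complex square matrix $Q$ is an identity $Q=S+AG$ in which $G$ has at most $r$ rows, each of Euclidean norm at most $\rho$, and $\|[S\ \ A]\|_{\rm row}\le s$.

A *phase permutation* is a permutation matrix times a diagonal unitary matrix. Multiplying $Q$ on either side by a phase permutation preserves the three parameters. A direct sum of $b$ copies of $Q$ has a $(br,s,\rho)$-splitting.

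**Lemma 17 (Products).** *Suppose $Q_1,\dots,Q_p$ each have an $(r,s,\rho)$-splitting with $s\ge1$. Suppose also that $\|Q_i\cdots Q_1\|_{\rm op}\le\nu$ for all $i$, where $\nu\ge1$. Then $Q_p\cdots Q_1$ has a $(pr,s^p,\nu\rho)$-splitting.*

*Proof.* Use induction. If $Q=Q_{i-1}\cdots Q_1=S+AG$ and $Q_i=S_i+A_iG_i$, then
$$Q_iQ=S_iS+(S_iA)G+A_i(G_iQ).$$
The new rows $G_iQ$ have norm at most $\nu\rho$, and $\|[S_iS\ \ S_iA\ \ A_i]\|_{\rm row}\le s^i$. ∎

The norm bound $\nu\rho$ is paid once, however many factors there are.

Write $\Sigma_\theta=\begin{pmatrix}1&0\\\theta&1\end{pmatrix}$.

**Lemma 18 (Shears).** *Let $m$ be even, let $1\le w\le m/2$ be an integer, and let $|\theta_i|\le1$. Then $\Sigma_{\theta_1}\boxtimes\cdots\boxtimes\Sigma_{\theta_m}$ has a splitting with*
$$r=(m+1)2^me^{-2w^2/m},\qquad s=\Big(\frac{em}{2w}\Big)^{2w},\qquad\rho=2^{m/2}.$$

*Proof.* Index rows and columns by subsets of $\{1,\dots,m\}$, and put $\theta^x=\prod_{i\in x}\theta_i$. Row $x$ is $\sum_{y\subseteq x}\theta^{x\setminus y}e_y$. Let $h=m/2-w$.

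Place in $G$ every row $x$ with $\big||x|-m/2\big|\ge w$. By Hoeffding's inequality there are at most $2\cdot2^me^{-2w^2/m}$ of these. For every set $u$ of size $h$ and every integer $p$ with $|p-m/2|<w$, also place in $G$ the vector
$$g_{u,p}=\sum_{y\subseteq u}\binom{p-|y|}{h-|y|}^{-1}\theta^{u\setminus y}e_y.$$
There are at most $(2w-1)2^me^{-2w^2/m}$ such vectors. This gives the bound on $r$. All entries of $G$ have modulus at most $1$, which gives $\rho$.

Consider a remaining row $x$, and let $p=|x|$. A subset $y\subseteq x$ with $|y|\le h$ lies in exactly $\binom{p-|y|}{h-|y|}$ subsets of $x$ of size $h$. Therefore row $x$ equals
$$\sum_{y\subseteq x,\ |y|>h}\theta^{x\setminus y}e_y+\sum_{u\subseteq x,\ |u|=h}\theta^{x\setminus u}g_{u,p}.$$
Each coefficient has modulus at most $1$. Each term is indexed by a set obtained from $x$ by deleting fewer than $2w$ elements. So there are at most $\sum_{i\le2w}\binom mi\le s$ terms. ∎

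Let $F_q=(q^{-1/2}e^{2\pi\mathrm i tu/q})_{0\le t,u<q}$ be the unitary Fourier matrix.

**Lemma 19 (Fourier Matrices).** *Let $q=2^L$. Let $m\le L$ be even, let $1\le w\le m/2$ be an integer, and put $j=\lceil L/m\rceil$. Then $F_q$ has an $(r,\beta,1)$-splitting with*
$$r=12Lq\,e^{-2w^2/m},\qquad\beta=\big(3(j+2)\big)^m\Big(\frac{em}{2w}\Big)^{6jw}.$$

*Proof.* Write $q=b_1\cdots b_m$, where each $b_i$ is a power of two in $[2,2^j]$. We first split $\tilde F=F_{b_1}\boxtimes\cdots\boxtimes F_{b_m}$.

The radix-two fast Fourier transform writes $F_{b_i}$ as a product of $\log_2b_i$ unitary factors. Up to phase permutations, each factor is a direct sum of copies of
$$\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}=\Sigma_{1-\sqrt2}^T\ \Sigma_{1/\sqrt2}\ \Sigma_{1-\sqrt2}^T.$$
Swapping the two coordinates turns $\Sigma_\theta^T$ into $\Sigma_\theta$. After padding with identities, $F_{b_i}$ is therefore a product of $3j$ layers. Each layer is, up to phase permutations, a direct sum of copies of one $\Sigma_\theta$ with $|\theta|\le1$. Every partial product is unitary or differs from a unitary matrix by one layer or its inverse. Its norm is thus at most $2$.

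Now take Kronecker products layer by layer. This writes $\tilde F$ as a product of $3j$ matrices, whose partial products have norm at most $2^m$. Up to phase permutations, each is a direct sum of $q/2^m$ copies of a matrix from Lemma 18. By Lemma 17 and the bound $j(m+1)\le4L$, the matrix $\tilde F$ has a splitting with parameters
$$\Big(r,\ \ (em/2w)^{6jw},\ \ 2^{3m/2}\Big).\tag{2}$$

To pass to $F_q$, identify a column index $u$ with its digits in $u=\sum_iu_ib_1\cdots b_{i-1}$. Each row of $F_q$ is then a Kronecker product of vectors of the form $b_i^{-1/2}(e^{2\pi\mathrm i\alpha_iu_i})_{0\le u_i<b_i}$, with $\alpha_i$ real. Hence each row of $E=F_q\tilde F^*$ is a Kronecker product of vectors of the form
$$\Big(\frac1b\sum_{u<b}e^{2\pi\mathrm i u(\alpha-a/b)}\Big)_{0\le a<b},\qquad b\le2^j.$$
Entry $a$ has modulus at most $\min\{1,(2b\operatorname{dist}(\alpha-a/b,\mathbb Z))^{-1}\}$. Summing over the grid points on each side of $\alpha$ bounds the $\mathcal L_1$ norm by $2+\sum_{1\le i<b/2}1/i\le j+2$. Thus $\|E\|_{\rm row}\le(j+2)^m$.

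Finally, $F_q=E\tilde F$. Multiply the splitting (2) on the left by $E$, and move the factor $2^{3m/2}\le3^m$ from $G$ into $A$. ∎

## Appendix B. Proofs of Main Results

### B.1 Upper Bounds

**Proof of Theorem 2.** If $\gamma$ exceeds a small absolute constant, the coordinate basis suffices once $C_0$ is large. So assume that $\gamma$ is small, which forces $n$ to be large. Put $\kappa=n^\gamma\ge\log n$.

*Step 1: parameters.* Choose $q=2^L\in[2n,4n)$, and set
$$\eta=\gamma^{1/3},\qquad m=2\lceil\eta L\rceil,\qquad w=\lceil3\eta^2L\rceil.$$
Since $\eta^2L\ge1$ and $\eta\le1/4$, we have
$$m\le4\eta L\le L,\qquad w\le4\eta^2L\le m/2,\qquad j=\lceil L/m\rceil\le1/\eta.$$
Also $2w^2/m\ge\frac92\gamma L\ge3\log\kappa$. Lemma 19 therefore gives an $(r,\beta,1)$-splitting $F=S+AG$ of $F=F_q$, with
$$r\le\frac{48Ln}{\kappa^3}\le\frac n{8\kappa},\qquad\log\beta\le C\eta\log(1/\eta)\log n.\tag{3}$$

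*Step 2: diagonalization.* Fix a filter $d$, pad it with zeros to length $q$, and let $T_{ti}=d((i-t)\bmod q)$. Since $q\ge2n$, the piece with shift $t$, for $|t|<n$, is row $t\bmod q$ of $T$ restricted to the first $n$ coordinates. Moreover $T=F\Lambda F^*$, where $\Lambda$ is diagonal and, by Parseval's identity,
$$\frac1q\sum_u|\Lambda_u|^2=\|d\|_2^2\le1.\tag{4}$$

Individual entries of $\Lambda$ can be as large as $\sqrt n$. We handle this by shifting frequencies. For $v\in\mathbb Z_q$, the identity $F_{tu}=e^{2\pi\mathrm itv/q}F_{t,u-v}$ gives another splitting $F=S^v+A^vG^v$, where
$$S^v_{tu}=e^{2\pi\mathrm itv/q}S_{t,u-v},\qquad A^v_{ta}=e^{2\pi\mathrm itv/q}A_{ta},\qquad G^v_{au}=G_{a,u-v}.$$
Since $F^*=\bar F=\bar S+\bar A\bar G$,
$$T=S^v\Lambda(\bar S+\bar A\bar G)+A^v(G^v\Lambda F^*).$$

Thus row $t$ of $T$ is a combination of coordinate vectors, rows of $\bar G$, and normalized nonzero rows of $G^v\Lambda F^*$. Only the last family depends on $d$. The moduli of the coefficients sum to at most
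$$H_t(v)=\beta\sum_u|S_{tu}||\Lambda_{u+v}|+\sum_a|A_{ta}|\Big(\sum_u|G_{au}|^2|\Lambda_{u+v}|^2\Big)^{1/2}.$$
By (4) and Jensen's inequality, the average of $H_t(v)$ over $v$ is at most $\beta^2$.

Choose $v$ with $\sum_{|t|<n}H_t(v)\le2n\beta^2$. At most $n/(2\kappa)$ shifts then have $H_t(v)>4\kappa\beta^2$. Add the corresponding pieces to the dictionary as atoms.

*Step 3: real atoms.* Restrict all vectors to the first $n$ coordinates, which does not increase their norms. Replace each complex atom $g$ by $\operatorname{Re}g$ and $\operatorname{Im}g$. The pieces are real, and
$$\operatorname{Re}(zg)=\operatorname{Re}z\operatorname{Re}g-\operatorname{Im}z\operatorname{Im}g,$$
so costs grow by at most $\sqrt2$.

Carrying this out for all $K$ filters uses at most
$$n+2r+K\Big(2r+\frac n{2\kappa}\Big)\le n+\frac{Kn}\kappa$$
atoms. Each piece costs at most $4\sqrt2\,\kappa\beta^2$. Hence $B(U,D)\le12\kappa\beta^2$, and (3) completes the proof. ∎

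**Proof of Theorem 3.** The bound on $\mathcal R_{\rm conv}$ is Lemma 12.

For IID SDL, first take $K'=K(2n-1)$ and $\lambda'=\sqrt2\lambda$, so that $\mathcal C(K,\lambda)\subseteq\mathcal P(K',\lambda')$. Every member of this patch class has $\mathcal L_1$ norm at most $\lambda'\sqrt n$. As in [1],
$$\|\hat X'-X\|_2^2\le2\langle\varepsilon,\hat X'-X\rangle\le4\lambda'\sqrt n\,\|\varepsilon\|_\infty.$$
Taking expectations gives the first term of the minimum. Lemma 12 gives the second. For the third, take $K'=\lfloor n+Kn^{1-\gamma}\rfloor$ and $\lambda'=n^{\delta(\gamma)}\lambda$, and apply Theorem 2 and Lemma 12. In both cases $\log(NK')\le C\ell$. ∎

### B.2 Lower Bounds

**Proof of Theorem 4.** Let $M$ and $s$ be as in Lemma 15. If $s<2$, both claims hold for any unit filters, because a unit vector costs at least $1$.

Otherwise take $\Phi$ from Lemma 15, and let the filters be its columns $0,n,\dots,(K-1)n$. Each column of $\Phi$ consists of a tail of one filter followed by a head of the next, so it is the sum of two pieces. Suppose each piece costs at most $B$. Then $\Phi=UZ$, where the columns of $Z$ have $\mathcal L_1$ norm at most $\beta=2B$. Writing $u_j$ for the atoms and $z_j$ for the rows of $Z$, inequality (1) gives
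$$M=\|\Phi\|_F^2=\sum_j\langle u_j,\Phi z_j\rangle\le\sqrt2\Big(\sum_j\|z_j\|_2+\frac{M\beta}{\sqrt s}\Big).\tag{5}$$

For (b), we have $\sum_j\|z_j\|_2\le\sqrt{K'}\|Z\|_F\le2b\sqrt{K'M}$. Then (5) becomes
$$1\le2\sqrt2\big(b\sqrt{K'/M}+B/\sqrt s\big),$$
which proves the claim.

For (a), let $\Pi$ project onto the row space of $\Phi$. We may assume $K\ge16$. By (1),
$$\|\Pi x\|_2\le\sqrt{2/K}\,\|\Phi x\|_2\le\tfrac12\big(\|x\|_2+\|x\|_1/\sqrt s\big).$$
It follows that
$$\|x\|_2\le2\|(I-\Pi)x\|_2+\|x\|_1/\sqrt s.\tag{6}$$

The matrix $U$ has rank $n$, because $\Phi$ does. Its kernel therefore has dimension at most $r$. Since $UZ(I-\Pi)=0$, the matrix $\tilde Z(I-\Pi)$ has rank at most $r$. Lemma 14 gives $\|\tilde Z(I-\Pi)\|_F^2\le r\beta$. By Cauchy–Schwarz,
$$\sum_j\|(I-\Pi)z_j\|_2\le\sqrt{\operatorname{tr}W}\,\|\tilde Z(I-\Pi)\|_F\le\beta\sqrt{Mr}.$$
Apply (6) to each $z_j$ and substitute in (5). This yields
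$$1\le4\sqrt2\,B\big(\sqrt{r/M}+1/\sqrt s\big),$$
which is (a). ∎

**Proof of Theorem 5.** We begin with a general inequality. Suppose $\Phi$ has $M$ unit columns with pairwise inner products of modulus at most $\mu$. Suppose each column costs at most $\beta$ over a dictionary with $K'$ atoms. We claim that, for every odd $J\ge1$,
$$1-K'/M\le\beta^2/J^2+9^J\mu.\tag{7}$$

In the notation of Lemma 14, put $\Gamma=\tilde Z^T\tilde Z/\beta$. This symmetric matrix has rank at most $K'$, spectrum in $[0,1]$, and row norm at most $1$. With $T_J$ the Chebyshev polynomial, let
$$f(x)=(-1)^{(J-1)/2}\,\frac{T_J(\sqrt x)}{J\sqrt x}.$$
This is a polynomial with $f(0)=1$ and $xf(x)^2\le J^{-2}$ on $[0,1]$. By the Chebyshev recurrence, the moduli of its coefficients sum to at most $3^J$.

Each column $y$ of $f(\Gamma)$ therefore has $\|y\|_1\le3^J$, and so $\|\Phi y\|_2^2\ge\|y\|_2^2-9^J\mu$. Since $f(\Gamma)$ is the identity on $\ker\Gamma$,
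$$\|\Phi f(\Gamma)\|_F^2\ge M-K'-9^J\mu M.$$
On the other hand,
$$\|\Phi f(\Gamma)\|_F^2\le\|UW^{1/2}\|_F^2\,\|\tilde Zf(\Gamma)\|_{\rm op}^2\le M\beta\cdot\beta/J^2.$$
Together these prove (7).

Now give the filters independent uniform entries $\pm n^{-1/2}$. The inner product of two distinct pieces is $1/n$ times a sum of at most $n$ products of two signs. The pairs of signs involved form a disjoint union of paths, so the products are independent uniform signs. By Hoeffding's inequality and a union bound, we can fix filters for which all these inner products have modulus at most $C\sqrt{\log(Kn)/n}\le Cn^{-1/4}$.

Let $B=B(U,D)\ge1$ and $\eta=B/\log n$. After enlarging $C$, the theorem is vacuous unless $n$ is large and $\eta\le1/2$. Let the columns of $\Phi$ be the normalized pieces with at least $\eta n$ nonzero entries. Then we may take
$$M\ge K\big(2(1-\eta)n-1\big),\qquad\beta^2=B^2/\eta=B\log n,\qquad\mu\le Cn^{-1/4}\log n.$$
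Let $J$ be the largest odd integer at most $(\log n)/20$, so that $9^J\le n^{1/8}$. Inequality (7) gives $1-K'/M\le CB/\log n$, and the theorem follows. ∎

**Proof of Proposition 6.** Let $\beta$ be the largest integer with $4\beta^2\log M<n/10$. If $\beta=0$, the claim follows because unit vectors cost at least $1$. Otherwise, let $\Phi\in\mathbb R^{n\times M}$ have independent uniform entries $\pm n^{-1/2}$.

Suppose all columns cost at most $\beta$ over some $U$ with $\lfloor M/4\rfloor$ atoms. Lemma 10, with $4\beta^2$ samples per column, gives a code $Z$ with $\|\Phi-UZ\|_F^2\le M/4$. This code belongs to a fixed set of at most $M^{4\beta^2M}$ matrices, which does not depend on $U$. If $\Pi$ projects onto the row space of $Z$, then $\|\Phi\Pi\|_F^2\ge3M/4$.

For a fixed $Z$, apply Lemma 11 to the $n$ independent rows of $\sqrt n\Phi$. The last event has probability at most
$$2^{nM/8}e^{-3nM/16}\le e^{-nM/10}.$$
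By the choice of $\beta$, the union bound over $Z$ is less than $1$. ∎

**Proof of Theorem 7.** Put $a=\sigma\sqrt{n/24}$ and $m=\min\{\lfloor\lambda/a\rfloor,\lceil n/2\rceil,P-1\}$. Let patch $p$ of $X$ be $ae_p$ for $p<m$, and let the other patches vanish. This signal uses the single filter $e_0$ and a code of norm $ma\le\lambda$.

An equivariant estimator has the same risk at $X$ as at $OX$. Its risk is therefore at least the Bayes risk when $O$ is Haar distributed.

To bound the Bayes risk for one nonzero patch, reveal all the others. The patch is then uniform on a sphere of radius $a$ in a known subspace of dimension $h=n-m+1\ge n/2$. Reveal also the moduli of its coordinates $x_1,\dots,x_h$ in an orthonormal basis of that subspace. Their signs remain independent and uniform. Since $\sum_i\mathbb Ex_i^4=3a^4/(h+2)$, Lemma 13 bounds the Bayes risk for this patch below by
$$a^2-\frac{12a^4}{n\sigma^2}=\frac{a^2}2.$$
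Summing over the $m$ patches proves the bound.

The class $\mathcal P(K',\lambda')$ is compact and invariant under $X\mapsto OX$. The nearest point of a closed set is unique wherever the squared distance to the set is differentiable, hence almost everywhere. So IID SDL is equivariant. ∎

### B.3 Comparison of CSDL and IID SDL

**Proof of Corollary 8.** Let $a=\min\{\lambda,\sigma/2\}$. Using the filter $e_0$, the convolutional class contains a cube with entries $\pm a$ on $\min\{\lfloor\lambda/a\rfloor,N-n+1\}$ coordinates. Lemma 13 gives
$$N\mathcal R_{\rm conv}\ge c\min\{\lambda^2,\lambda\sigma,N\sigma^2\}.$$
With $K'=K(2n-1)$ and $\lambda'=\sqrt2\lambda$, we have $\|\hat X'-X\|_2\le\min\{3\lambda,2\|\varepsilon\|_2\}$. Together with Theorem 3, this gives
$$N\mathcal R_{\rm patch}\le C\min\{\lambda^2,\lambda\sigma\sqrt{n\ell},N\sigma^2\}.$$
The first claim follows.

In the range of the second claim, Theorem 7 gives $N\mathcal R_{\rm patch}\ge c\lambda\sigma\sqrt n$, and Theorem 3 gives $N\mathcal R_{\rm conv}\le C\lambda\sigma\sqrt\ell$. ∎

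**Proof of Corollary 9.** (a) Both classes contain $\{\pm\sigma/2\}^N$. For the first, use the coordinate basis. For the second, use one atom for each of the $n^2$ patches. Now apply Lemma 13.

(b) Fix $\gamma>0$ with $\delta(\gamma)\le1/4$. Theorem 3 gives
$$\mathcal R_{\rm patch}\le C\sigma^2\big(n^{-1}+n^{-\gamma}+n^{-1/4}\sqrt{\log n}\big).$$

(c) Necessarily $K'\ge n$ and $\lambda'\ge\lambda$. If $K'\ge n^{5/3}$, the class contains a cube with entries $\pm\sigma/2$ on $\lfloor n^{5/3}\rfloor$ whole patches. If $K'<n^{5/3}$, Theorem 4(a) gives $\lambda'\ge cn^{1/6}\lambda=c\sigma n^{8/3}$. The coordinate basis then yields such a cube on $\lfloor cn^{8/3}\rfloor$ coordinates. In either case, Lemma 13 gives average risk at least $c\sigma^2n^{-1/3}$. The bound on $\mathcal R_{\rm conv}$ follows from Theorem 3. ∎
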